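\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RRR}{\overline{\mathbb{R}}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Sklar's theorem with imprecise margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Omladi\v{c} and Stopar extended Sklar's theorem to $p$-boxes with fixed margins. When the margins vary, they need a separate imprecise copula for each choice of margins. We ask, in any dimension $d\geqslant2$, whether one dependence object can suffice. The main result is a rigidity theorem. Let each margin range over a closed convex set of continuous distributions. Suppose that in $d-1$ of these sets only almost surely constant step functions have a precise expectation, and that in the last one no half-line has a precise probability other than $0$ or $1$. Then, however small these sets are, the only nonempty closed set of copulas that generates a convex set of joint distributions is the set of all copulas. Neither hypothesis on the margins can be omitted. We also determine the coherent $p$-boxes with continuous marginal bounds whose members are generated from the marginal $p$-boxes by one set of copulas. Finally, we recover both directions of Sklar's theorem by giving copulas interval arguments. Every such copula turns arbitrary marginal $p$-boxes into a coherent $p$-box. A coherent $p$-box arises in this way if and only if it is constant wherever its margins are, which is automatic for strictly increasing margins.
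\end{abstract}
\maketitle

\section{Introduction}

Sklar's theorem \cite{Skla} splits a multivariate distribution into its margins and a copula, and it guarantees that these ingredients can be recombined at will (see \cite{DuSe,Nels}). An assumption on dependence can therefore be made once and kept while the margins change. In the theory of imprecise probability \cite{Wall} a single distribution is replaced by a closed convex set of distributions, a \emph{credal set}, or by a pair of pointwise bounds, a \emph{$p$-box} \cite{PeViMoMi}. One would like to split these objects in the same way.

Montes et al.\ \cite{MoMiPeVi} proved that a set of copulas and two marginal $p$-boxes determine a coherent bivariate $p$-box, and that not every coherent $p$-box is obtained in this way. The coherence of their imprecise copulas is studied in \cite{OmSt1,KoPeSt}. Omladi\v{c} and Stopar obtained both directions of Sklar's theorem for precise margins (\cite[Theorem 12]{OmSt2}, and \cite{OmSt3} in higher dimensions). For imprecise margins they use a family of imprecise copulas, one for each choice of margins \cite[Theorems 14 and 16]{OmSt2}. They exhibit a $p$-box for which this family cannot be replaced by one imprecise copula \cite[Example 15]{OmSt2} and take it as evidence that fixed margins are needed. Stopar \cite{Stop} studied representations of each bound of a $p$-box as a function of its own margins, and Schmelzer \cite{Schm} was led to families of copulas for random sets. In applications, copulas and imprecise copulas continue to be combined with imprecise margins \cite{Iska,PiGoPu}. The aim of this paper is to find out when one dependence object is enough.

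Call the set of all distributions $C(F_1,\dots,F_d)$ with $C\in\CC$ and $F_i\in\FF_i$ a \emph{Sklar model}. Our main result, Theorem~\ref{thm:rigid}, says that a Sklar model which is a credal set contains no information on dependence at all. It assumes that $d-1$ margins are \emph{totally imprecise} and the last one is \emph{nowhere precise}. These conditions, defined in Section~\ref{sec:models}, are unrelated to size. They hold for arbitrarily narrow contamination classes and Kolmogorov bands around continuous distributions, and for mixtures of normal distributions whose mean lies in an arbitrarily short interval. For such margins the phenomenon seen in \cite[Example 15]{OmSt2} occurs in every credal set that restricts the copula in any way. As a by-product, no nonconstant continuous functional of the copula is elicitable over such margins. Fissler and Hoga \cite{FiHo} showed that the copula itself is in general not elicitable.

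Theorem~\ref{thm:quant} makes the rigidity quantitative for Kolmogorov bands. Theorem~\ref{thm:pbox} treats all coherent $p$-boxes with continuous marginal bounds: the distributions in such a $p$-box form a Sklar model over its marginal $p$-boxes exactly when all information on dependence is located at points where every margin is precise. Theorem~\ref{thm:sklar} is the positive counterpart. It represents a coherent $p$-box by a single copula with interval arguments, under the one condition that is obviously necessary, and this copula can be applied to any other marginal $p$-boxes.

Section~\ref{sec:models} fixes the notions. Section~\ref{sec:tools} develops our main tool, random walks on margins driven by weak signals about a hidden random point. Splitting a distribution into posteriors is an idea of Aumann and Maschler \cite{AuMa}, and doing so in small steps underlies Eldan's stochastic localization \cite{Elda}. The passage from small to large mixtures is in the spirit of the Tietze--Nakajima theorem (see \cite{Klee}). Section~\ref{sec:rigid} contains the rigidity theorems and examples on their sharpness, and Section~\ref{sec:sklar} the two-sided Sklar's theorem.

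\section{Sklar models and imprecise margins}\label{sec:models}

Throughout, $d\geqslant2$, $\II=[0,1]$, $\RRR=[-\infty,\infty]$ and $[m]=\{1,\dots,m\}$. ``Increasing'' is meant in the weak sense. Unless stated otherwise, distances and closures refer to the uniform norm.

A \emph{distribution} is a function $H:\RRR^d\to\II$ that vanishes when some argument is $-\infty$, equals $1$ at $(\infty,\dots,\infty)$, and gives nonnegative volume to every box. Univariate distributions are defined in the same way. As in \cite{OmSt2} we do not require right continuity, so finitely additive probabilities are allowed. The margins of $H$ are denoted by $H_i$. For a copula $C$ and a tuple $F=(F_1,\dots,F_d)$ of functions we write
\[
(C\circ F)(\mathbf{x})=C(F_1(x_1),\dots,F_d(x_d)).
\]
Every distribution equals $C\circ(H_1,\dots,H_d)$ for some copula $C$. The usual proof, by Lipschitz continuity and multilinear interpolation, does not use right continuity (cf.\ \cite[Theorem 4]{OmSt2}). If the margins are continuous on $\RRR$, they map onto $\II$ and $C$ is unique. Copulas are $1$-Lipschitz in each variable, so their pointwise and uniform convergence agree. The product copula is denoted by $\Pi$.

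For functions $A\leqslant B$ on $\RRR^d$ let $\DD(A,B)$ be the set of distributions between them. The pair $(A,B)$ is a \emph{coherent $p$-box} if $\DD(A,B)$ is nonempty and has pointwise infimum $A$ and supremum $B$. Its margins $A_i\leqslant B_i$ are then univariate distributions. A \emph{coherent imprecise copula} is a pair $(P,Q)$ formed by the pointwise infimum and supremum of a nonempty set of copulas.

Given a nonempty set $\CC$ of copulas and nonempty sets $\FF_1,\dots,\FF_d$ of univariate distributions, the corresponding \emph{Sklar model} is
\[
\Sk(\CC)=\{C\circ F\mid C\in\CC,\ F_i\in\FF_i\text{ for }i\in[d]\}.
\]
If $G_i\in\FF_i$ are continuous, uniqueness of the copula gives
\begin{equation}\label{eq:slice}
\CC=\{C\text{ copula}\mid C\circ G\in\Sk(\CC)\}.
\end{equation}

A \emph{credal margin} is a closed convex set $\FF$ of univariate distributions whose subset $\FF^c$ of continuous members is nonempty. A \emph{step function} is a finite linear combination of indicators of intervals. We call a credal margin $\FF$
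\begin{enumerate}[(1)]
\item \emph{totally imprecise} if every step function that has the same expectation under all $F\in\FF^c$ is almost surely constant under each $F\in\FF^c$;
\item \emph{nowhere precise} if, whenever the value $F(x)$ at a point $x$ is the same for all $F\in\FF^c$, it is $0$ or $1$.
\end{enumerate}
The first property implies the second.

\begin{example}\label{ex:margins}
The following credal margins are totally imprecise. In each case we use that the expectation of a step function under a continuous $F$ has the form $c_0+\sum_jc_jF(x_j)$, with distinct points $x_j$.

(a) Any credal margin that contains $(1-\varepsilon)G+\varepsilon F$ for a fixed continuous $G$, a fixed $\varepsilon>0$ and all continuous $F$. This covers contamination classes, total variation balls and Kolmogorov bands around $G$.

(b) A univariate $p$-box with continuous bounds such that $A(x)<B(x)$ unless both are $0$ or both are $1$. All its members are concentrated on the interval $\{A<B\}$. It contains $(1-\theta)A+\theta B$ for every continuous increasing $\theta:\RRR\to\II$, and varying $\theta$ near a point $x_j$ of that interval shows that $c_j=0$.

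(c) The closed convex hull of the normal distributions $N(t,1)$, $|t|\leqslant\varepsilon$, where $\varepsilon>0$. Differentiating a constant expectation in $t$ gives $\sum_jc_je^{-x_j^2/2}e^{tx_j}=0$ on an interval, so all $c_j$ in this sum vanish.
\end{example}

\section{Random walks on margins}\label{sec:tools}

Let $\TT$ be the set of continuous increasing maps of $\II$ onto itself. Tuples in $\TT^d$ are composed coordinatewise, and $\id$ denotes the identity of both $\TT$ and $\TT^d$. Let $\NN=\NN_1\times\dots\times\NN_d\subseteq\TT^d$ contain $\id$. Consider finite convex combinations
\begin{equation}\label{eq:mixture}
\sum_kw_k\,C_k\circ f^k,\qquad\text{where } C_k\in\CC,\quad f^k\in\NN,\quad\sum_kw_kf^k=\id.
\end{equation}
They have uniform margins, so they are copulas. We say that $\CC$ is \emph{$\delta$-stable} with respect to $\NN$ if each of them lies within distance $\delta$ of some member of $\CC$. \emph{Stable} means $0$-stable.

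\begin{lemma}\label{lem:stable}
Let $G_i\in\FF_i$ be continuous and let $f\circ G_i\in\FF_i$ for all $f\in\NN_i$, $i\in[d]$. If every convex combination of members of $\Sk(\CC)$ lies within distance $\delta$ of a member of $\Sk(\CC)$, then $\CC$ is $(d+1)\delta$-stable. In particular, $\CC$ is stable if $\Sk(\CC)$ is convex.
\end{lemma}

\begin{proof}
Let $E$ be a copula of the form \eqref{eq:mixture}. Then $E\circ G$ is a convex combination of members of $\Sk(\CC)$, so $\|E\circ G-C\circ F\|\leqslant\delta$ for some $C\in\CC$ and some margins $F$. Comparing margins gives $\|F_i-G_i\|\leqslant\delta$. Hence $\|E-C\|=\|E\circ G-C\circ G\|\leqslant\delta+d\delta$.
\end{proof}

An \emph{$\NN$-walk} is a finite sequence $f^1,\dots,f^n$ of random elements of $\NN$, each taking finitely many values, such that
\[
\EE[f^k\mid f^1,\dots,f^{k-1}]=\id\qquad\text{for }k\in[n].
\]
Its \emph{positions} are $g^0=\id$ and $g^k=f^k\circ g^{k-1}$. They form a martingale, so $\EE[C\circ g^n]$ is a copula for every copula $C$. Step $k$ is \emph{idle} on the event that the conditional law of $f^k$, given the earlier steps, is concentrated at $\id$.

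\begin{lemma}\label{lem:walk}
Let $\CC$ be $\delta$-stable and let $C\in\CC$. If $T$ is the number of steps of an $\NN$-walk that are not idle, then $\EE[C\circ g^n]$ lies within distance $\delta\,\EE T$ of a member of $\CC$.
\end{lemma}

\begin{proof}
We define, backwards in $k$, a member $C_k$ of $\CC$ that is a function of $f^1,\dots,f^k$. Put $C_n=C$. The copula $\EE[C_k\circ f^k\mid f^1,\dots,f^{k-1}]$ has the form \eqref{eq:mixture}. If step $k$ is idle, it belongs to $\CC$ and we take it as $C_{k-1}$. Otherwise we choose $C_{k-1}\in\CC$ within distance $\delta$ of it. Composing with $g^{k-1}$ and taking expectations, we get
\[
\|\EE[C_k\circ g^k]-\EE[C_{k-1}\circ g^{k-1}]\|\leqslant\delta\,\PP(\text{step $k$ is not idle}).
\]
Sum over $k$ and note that $C_0$ is not random.
\end{proof}

The next lemma turns our hypotheses on margins into a supply of small steps.

\begin{lemma}\label{lem:steps}
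Every credal margin $\FF$ has a continuous member $G$ for which the convex set $\mathcal{M}=\{f\in\TT\mid f\circ G\in\FF\}$ has the following properties.
\begin{enumerate}[(a)]
\item Suppose $\FF$ is nowhere precise. For every $\eta\in(0,\frac12)$ there is $c>0$ such that each $v\in[\eta,1-\eta]$ admits a function $\xi$ with $\id\pm\xi\in\mathcal{M}$ and $\xi(v)=c$.
\item Suppose $\FF$ is totally imprecise. For all $m\geqslant2$ and $\beta>0$ there is $\tau>0$ with the following property. If $0=u_0<u_1<\dots<u_m=1$ have consecutive differences at least $\beta$, and $|z_j|\leqslant\tau$ for $0<j<m$, then there is a function $\xi$ with $\id\pm\xi\in\mathcal{M}$ and $\xi(u_j)=z_j$ for $0<j<m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a dense sequence $(F^n)_{n\geqslant1}$ in $\FF^c$ and put $G=\sum_n2^{-n}F^n\in\FF^c$. The increments of $F^n$ are at most $2^n$ times those of $G$. So $F^n=f^n\circ G$ with $f^n\in\TT$, and $\sum_n2^{-n}f^n=\id$. Let $V$ be the linear span of the functions $f^n-\id$ and let
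\[
\Xi=\{\xi\in V\mid\id\pm\xi\in\mathcal{M}\}.
\]
This set is convex and symmetric. It contains a positive multiple of each $\xi\in V$, since for small $t$ both $\id\pm t\xi$ are countable convex combinations of the $f^n$.

We prove (b). Fix $u_1,\dots,u_{m-1}$ and choose $x_j$ with $G(x_j)=u_j$. Suppose that evaluation at the points $u_j$ does not map $V$ onto $\mathbb{R}^{m-1}$. Then there are $c_j$, not all zero, with $\sum_jc_jF^n(x_j)=\sum_jc_ju_j$ for all $n$. By density, the step function $\sum_jc_j1_{(-\infty,x_j]}$ has the same expectation under all members of $\FF^c$. It is not almost surely constant under $G$, which gives positive mass to each of the $m$ intervals cut out by the $x_j$. This contradicts total imprecision.

So there are $\xi_1,\dots,\xi_{m-1}\in\Xi$ for which the matrix $(\xi_k(u_j))$ is invertible. By continuity it stays invertible, with bounded inverse, for all nearby tuples $(u_j)$. Since $\sum_kt_k\xi_k\in\Xi$ whenever $\sum_k|t_k|\leqslant1$, one value of $\tau$ works for all these tuples. The set of tuples allowed in (b) is compact, and (b) follows.

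The same argument with $m=2$ involves only the indicator of one half-line and proves (a).
\end{proof}

Here is the key fact: these small steps can steer any copula close to any other.

\begin{proposition}\label{prop:steer}
Let $\NN_1,\dots,\NN_d$ be convex subsets of $\TT$ containing $\id$. Suppose that all of them satisfy the conclusion of Lemma~\ref{lem:steps}(a), and that $\NN_1,\dots,\NN_{d-1}$ satisfy the conclusion of Lemma~\ref{lem:steps}(b). Then for every copula $D$ and every $\gamma>0$ there is an $\NN$-walk such that $\|\EE[C\circ g^n]-D\|\leqslant\gamma$ for all copulas $C$.
\end{proposition}

\begin{proof}
By mixing $D$ with a small multiple of $\Pi$ we may assume that $D$ gives positive mass to every nondegenerate box. Fix $m\geqslant2$ and $\eta\in(0,\frac12)$ with $d/m+3d\eta\leqslant\gamma$. Divide $\II^d$ into $m^d$ equal cubes, and let $\beta>0$ be the least of their $D$-masses. Take $c$ as in (a) for all coordinates, and $\tau\leqslant\frac12$ as in (b) for the first $d-1$ coordinates. Choose an integer $N\geqslant m/(\eta\tau^2c^2)$.

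Let $J=(J_1,\dots,J_d)\in[m]^d$ be the index of a cube drawn according to $D$. We will construct random signs $\sigma_1,\dots,\sigma_n$, where $n=dN$, which reveal $J$ gradually. Write $\PP_k$ and $\EE_k$ for conditioning on $\sigma_1,\dots,\sigma_k$, and put
\[
p^k_{hj}=\PP_k(J_h\leqslant j)\qquad\text{for }h\in[d],\ 0\leqslant j\leqslant m.
\]
There are $d$ stages of $N$ steps each, labeled $i=d,d-1,\dots,1$ in this order. Throughout stage $i$ we maintain
\begin{equation}\label{eq:track}
g^k_h(j/m)=p^k_{hj}\qquad\text{for all }h\leqslant i\text{ and all }j.
\end{equation}
This holds for $k=0$ because each $J_h$ is uniform on $[m]$.

\emph{The signal.} Suppose that step $k+1$ belongs to stage $i$. If some $p^k_{ij}$ lies in $[\eta,1-\eta]$, take the first such $j$ and choose $\xi$ with $\id\pm\xi\in\NN_i$ and $\xi(p^k_{ij})=c$. Otherwise put $\xi=0$. In both cases $\xi$ is chosen as a function of $\sigma_1,\dots,\sigma_k$. Define
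\[
\ell=\frac{\xi(p^k_{i,J_i})-\xi(p^k_{i,J_i-1})}{p^k_{i,J_i}-p^k_{i,J_i-1}}.
\]
The denominator is almost surely positive, and $|\ell|\leqslant1$ because $\id\pm\xi$ are increasing. A telescoping sum gives $\EE_k[\ell\,1_{\{J_i\leqslant j\}}]=\xi(p^k_{ij})$ for all $j$. In particular $\EE_k\ell=\xi(1)=0$. Given $J$ and the earlier signs, let $\sigma_{k+1}=\pm1$ with probabilities $(1\pm\tau\ell)/2$. Then $\sigma_{k+1}$ is a fair sign under $\PP_k$, and Bayes' rule gives
\[
p^{k+1}_{hj}=p^k_{hj}+\sigma_{k+1}z_{hj},\qquad z_{hj}=\tau\,\EE_k[\ell\,1_{\{J_h\leqslant j\}}].
\]
Here $|z_{hj}|\leqslant\tau$ and $z_{ij}=\tau\xi(p^k_{ij})$.

\emph{The step.} Put $f^{k+1}_i=\id+\sigma_{k+1}\tau\xi$, and $f^{k+1}_h=\id$ for $h>i$. Now let $h<i$. The law of $\sigma_1,\dots,\sigma_k$ given $J$ depends only on $J_i,\dots,J_d$. Hence the law of $J_h$ under $\PP_k$ is a mixture of its conditional laws given $J_i,\dots,J_d$. Each of these gives mass at least $\beta$ to every value. So $p^k_{h0},\dots,p^k_{hm}$ have consecutive differences at least $\beta$, and (b) provides $\xi_h$ with $\id\pm\xi_h\in\NN_h$ and $\xi_h(p^k_{hj})=z_{hj}$ for all $j$. Put $f^{k+1}_h=\id+\sigma_{k+1}\xi_h$. This preserves \eqref{eq:track}. Since $\EE_kf^{k+1}=\id$, we obtain an $\NN$-walk.

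\emph{The outcome.} During stage $i$ the sum $\sum_j(p^k_{ij})^2$ stays in $[0,m]$. In conditional expectation it grows by at least $\tau^2c^2$ at each step with $\xi\neq0$. Once $\xi=0$, the numbers $p^k_{ij}$ do not change for the rest of the stage. Therefore the probability that some $p^k_{ij}$ lies in $[\eta,1-\eta]$ at the final time $k$ of the stage is at most $m/(N\tau^2c^2)\leqslant\eta$. Coordinate $i$ of the walk does not move after that time, so \eqref{eq:track} gives
\[
\EE\bigl|g^n_i(j/m)-1_{\{J_i\leqslant j\}}\bigr|=2\,\EE\bigl[p^k_{ij}(1-p^k_{ij})\bigr]\leqslant3\eta.
\]
For any copula $C$ we have
\[
\EE\,C\bigl(1_{\{J_1\leqslant j_1\}},\dots,1_{\{J_d\leqslant j_d\}}\bigr)=D(j_1/m,\dots,j_d/m).
\]
By the Lipschitz property, the copulas $\EE[C\circ g^n]$ and $D$ differ by at most $3d\eta$ at the vertices of the cubes. Both are increasing, and $D$ varies by at most $d/m$ on each cube. So they differ by at most $3d\eta+d/m\leqslant\gamma$ everywhere.
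\end{proof}

\section{The rigidity of Sklar models}\label{sec:rigid}

\begin{theorem}[Rigidity Theorem]\label{thm:rigid}
Let $\FF_1,\dots,\FF_{d-1}$ be totally imprecise credal margins, let $\FF_d$ be a nowhere precise credal margin, and let $\CC$ be a nonempty set of copulas. If $\Sk(\CC)$ is convex, then $\CC$ is dense in the set of all copulas. If $\CC$ or $\Sk(\CC)$ is closed, then $\Sk(\CC)$ is convex if and only if $\CC$ is the set of all copulas.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:steps} to each $\FF_i$ to obtain $G_i$ and a set $\NN_i$. If $\Sk(\CC)$ is convex, then $\CC$ is stable by Lemma~\ref{lem:stable}. Fix $C\in\CC$. By Lemma~\ref{lem:walk} we have $\EE[C\circ g^n]\in\CC$ for every $\NN$-walk, and these copulas are dense by Proposition~\ref{prop:steer}.

If $\Sk(\CC)$ is closed, so is $\CC$ by \eqref{eq:slice}, and a closed dense $\CC$ contains every copula. Conversely, if $\CC$ contains every copula, then $\Sk(\CC)$ is the convex set of all distributions with margins in the sets $\FF_i$.
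\end{proof}

One can always pass from a Sklar model to its closed convex hull. For margins as in the theorem, this brings in copulas that were meant to be excluded, whatever the nonempty closed proper set $\CC$ was. No enlargement of $\CC$ short of a dense set removes the problem.

A functional $T$ on a class of probability distributions is \emph{elicitable} if there is a score $S(t,\mathbf{x})$, integrable under each $H$ in the class, such that $t\mapsto\int S(t,\mathbf{x})\,dH(\mathbf{x})$ has its unique minimum at $T(H)$ (see \cite{Gnei}).

\begin{corollary}
Let $\FF_1,\dots,\FF_d$ be as in Theorem~\ref{thm:rigid}.
\begin{enumerate}[(i)]
\item Let $\mathcal{K}$ be a closed convex set of distributions. If the set of copulas $\{C\mid C\circ F\in\mathcal{K}\}$ is nonempty and is the same for all $F\in\FF^c_1\times\dots\times\FF^c_d$, then it contains all copulas.
\item Let $T$ be a continuous map from the set of copulas to a metric space. If $T$ is elicitable on the class of all distributions with margins in $\FF^c_1,\dots,\FF^c_d$, then $T$ is constant.
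\end{enumerate}
\end{corollary}

\begin{proof}
The sets $\FF_i^c$ also satisfy the hypotheses of the theorem. In (i) the members of $\mathcal{K}$ with margins in these sets form a closed convex Sklar model. In (ii) each nonempty level set of the functional is the Sklar model of a closed set $T^{-1}(t)$. It is convex because the expected score is linear in $H$.
\end{proof}

The next two examples show that both hypotheses on the margins are needed.

\begin{example}
Let all $\FF_i$ be credal margins consisting of continuous distributions. Suppose that $F(x)=v\in(0,1)$ for some $x$ and all $F\in\FF_d$. Let $\CC$ consist of the copulas with $C(u,1,\dots,1,v)=uv$ for all $u$. Among distributions with the allowed margins, $\Sk(\CC)$ is given by the linear condition $H(x_1,\infty,\dots,\infty,x)=vH_1(x_1)$, so it is convex.
\end{example}

\begin{example}
It is not enough that all margins be nowhere precise. Let $d=2$ and let $\FF_1=\FF_2$ consist of the distributions given on $\II$ by $F_t(x)=x+tx(1-x)$, $|t|\leqslant\frac12$. Let $\NN_1=\NN_2$ consist of the maps $F_t\circ F_s^{-1}$. Each of these is convex or concave, since $F_t'/F_s'$ is monotone. Let $\CC$ be the closure of the set of copulas $\EE[\Pi\circ g^n]$ over all $\NN$-walks. Adding a first step to a walk shows that $\CC$ is stable. With $s=\sum_kw_kt_k$ and $s'=\sum_kw_kt_k'$ we have
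\[
\sum_kw_k\,C_k\circ(F_{t_k},F_{t'_k})=\Bigl(\sum_kw_k\,C_k\circ(F_{t_k}\circ F_s^{-1},F_{t_k'}\circ F_{s'}^{-1})\Bigr)\circ(F_s,F_{s'}),
\]
and the bracket has the form \eqref{eq:mixture}. So $\Sk(\CC)$ is convex.

We show that $\CC$ does not contain all copulas. Given a walk, let $p^k\in\mathbb{R}^4$ list the increments of $g_1^k$ over the four quarters of $\II$ in their natural order. Let $q^k$ list those of $g_2^k$ in the order $2,4,1,3$. Both are martingales of positive probability vectors starting at $e=(\frac14,\frac14,\frac14,\frac14)$. Since each step is convex or concave, the relative increments $\Delta p_j/p_j$ are monotone along $j=1,2,3,4$, and the $\Delta q_j/q_j$ are monotone along $j=3,1,4,2$. A vector that is monotone along both orders is constant, and increments have sum zero. So at $p=q=e$ the equality $\Delta p=\Delta q$ forces both to vanish. By compactness there are $c>0$ and $\rho\in(0,\frac12)$ such that, in the Euclidean norm,
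\[
|\Delta p-\Delta q|^2\geqslant c\,(|\Delta p|^2+|\Delta q|^2)\qquad\text{whenever}\quad|p-e|^2+|q-e|^2\leqslant\rho^2.
\]
Let $\pi$ be the probability that $(p^k,q^k)$ leaves this ball. Summing up to the exit time and using orthogonality of martingale increments, we get
\[
2-2\,\EE\langle p^n,q^n\rangle\geqslant\EE|p^n-q^n|^2\geqslant c\rho^2\pi.
\]
Inside the ball $\langle p,q\rangle\leqslant\frac12$, so also $2-2\,\EE\langle p^n,q^n\rangle\geqslant1-\pi$. Thus $\EE\langle p^n,q^n\rangle$ is bounded away from $1$, uniformly over all walks. This number is the mass that $\EE[\Pi\circ g^n]$ gives to the four squares of the permutation $2413$. So the copula that is uniform on these squares is not in $\CC$.

For $d>2$ we may impose $\CC$ on the last two variables only and take the other margins totally imprecise. Hence the number $d-1$ in Theorem~\ref{thm:rigid} cannot be lowered.
\end{example}

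For Kolmogorov bands the failure of convexity is at least proportional to the amount of information in $\CC$.

\begin{theorem}[Quantitative rigidity]\label{thm:quant}
Let $\varepsilon>0$, let $G_1,\dots,G_d$ be continuous distributions, and let $\FF_i=\{F\mid\|F-G_i\|\leqslant\varepsilon\}$. For a nonempty set of copulas $\CC$ let $\delta$ be the Hausdorff distance between $\Sk(\CC)$ and its convex hull. Then every copula $D$ satisfies
\[
\operatorname{dist}(D,\CC)\leqslant(d+1)\lceil1/\varepsilon\rceil^2\,\delta.
\]
For $d=2$ the order $\varepsilon^{-2}$ of the factor, as $\varepsilon\to0$, cannot be improved.
\end{theorem}

\begin{proof}
Put $N=\lceil1/\varepsilon\rceil$ and $\NN_i=\{f\in\TT\mid\|f-\id\|\leqslant\varepsilon\}$. By Lemma~\ref{lem:stable}, $\CC$ is $(d+1)\delta'$-stable for each $\delta'>\delta$. Divide $\II^d$ into $m^d$ equal cubes, $m\geqslant2$. Let $w_j$ be the $D$-mass of cube $j$, and let $h^j\in\TT^d$ be the tuple of margins of the uniform distribution on that cube. Then $\sum_jw_jh^j=\id$.

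We use a discrete version of Walsh's walk on a star \cite{Wals}, with positions $(1-s)\id+sh^j$ for $s\in\{0,\frac1N,\dots,1\}$. From $s=0$ it chooses a new $j$ with probability $w_j$ and moves to $s=\frac1N$. For $0<s<1$ it keeps $j$ and changes $s$ by $\pm\frac1N$ with equal probabilities. At $s=1$ all further steps are idle. Positions with $s<1$ are invertible. The steps $f^k=g^k\circ(g^{k-1})^{-1}$ taken from them lie in $\NN$ and have conditional mean $\id$. So the first $n$ steps form an $\NN$-walk.

The process $Ns$ is a reflected simple random walk, so it reaches $N$ in expected time $N^2$. The label $j$ at that time has law $(w_j)$. Fix $C\in\CC$. As $n\to\infty$, the copulas $\EE[C\circ g^n]$ converge to $\sum_jw_j\,C\circ h^j$, which agrees with $D$ at the vertices of the cubes. By Lemma~\ref{lem:walk}, $\operatorname{dist}(D,\CC)\leqslant(d+1)N^2\delta'+d/m$. Now let $m\to\infty$ and $\delta'\to\delta$.

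For the last claim take $d=2$ and $\CC=\{\Pi\}$. A mixture of products $F_1(x_1)F_2(x_2)$ differs from the product of its margins by the covariance of two variables, each confined to an interval of length $2\varepsilon$. So $\delta\leqslant\varepsilon^2$, while the copula $\min(u,v)$ has distance $\frac14$ from $\Pi$.
\end{proof}

We now return to $p$-boxes and allow the margins to be precise in some places and imprecise in others. As in \cite[Theorem 16]{OmSt2}, we ask for a representation of the whole set $\DD(A,B)$.

\begin{theorem}[$p$-boxes with one imprecise copula]\label{thm:pbox}
Let $(A,B)$ be a coherent $p$-box whose margins $A_i,B_i$ are continuous. Let $\FF_i$ be the set of all distributions between $A_i$ and $B_i$, and let
\[
X=\{\mathbf{x}\in\RRR^d\mid A_i(x_i)=B_i(x_i)\text{ for all }i\in[d]\}.
\]
The following conditions are equivalent.
\begin{enumerate}[(1)]
\item $\DD(A,B)=\Sk(\CC)$ for some set of copulas $\CC$.
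\item Every distribution with margins in $\FF_1,\dots,\FF_d$ that agrees on $X$ with a member of $\DD(A,B)$ belongs to $\DD(A,B)$.
\end{enumerate}
In this case $\CC$ is unique and consists of all copulas between the bounds of a coherent imprecise copula.
\end{theorem}

\begin{proof}
Put $G_i=(A_i+B_i)/2$. For any allowed margins $F$ and any copula $C$ we have $C\circ F=C\circ G$ on $X$. So if (2) holds, we obtain (1) by taking all copulas $C$ for which $C\circ G$ agrees on $X$ with a member of $\DD(A,B)$.

Assume (1). By \eqref{eq:slice} we have $\CC=\{C\mid A\leqslant C\circ G\leqslant B\}$. This set is closed, and it contains every copula between its infimum and supremum, which proves the last assertion. Write $A_i=l_i\circ G_i$ and $B_i=r_i\circ G_i$, where $l_i,r_i\in\TT$ and $r_i-\id=\id-l_i\geqslant0$. Since $\DD(A,B)$ is convex, $\CC$ is stable with respect to the sets $\NN_i=\{f\in\TT\mid l_i\leqslant f\leqslant r_i\}$. For $C\in\CC$, both $C\circ l\circ G$ and $C\circ r\circ G$ lie in $\DD(A,B)$. Hence, for any copula $E$,
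\begin{equation}\label{eq:improve}
C\in\CC\ \text{ and }\ C\circ l\leqslant E\leqslant C\circ r\quad\Longrightarrow\quad E\in\CC.
\end{equation}

Let $Z_i=\{u\mid r_i(u)=u\}$, and call the components of $\II\setminus Z_i$ \emph{gaps}. The set $Z=Z_1\times\dots\times Z_d$ is the image of $X$ under $G$. To prove (2) it suffices to show that a copula $D$ which agrees on $Z$ with some $C\in\CC$ belongs to $\CC$.

\emph{Step 1. The multilinear interpolation $C^*$ of $C|_Z$ belongs to $\CC$.} Fix a coordinate $i$ and a gap $(\alpha,\beta)$. Let $\xi$ equal $r_i-\id$ on this gap and $0$ elsewhere. Consider the walk whose steps are $\id\pm\xi$ in coordinate $i$, with independent fair signs, and $\id$ in the other coordinates. For $u$ in the gap, $g^k_i(u)$ is a martingale in $[\alpha,\beta]$. It converges almost surely, and the limit is a zero of $\xi$, that is, $\alpha$ or $\beta$. So $\EE[C\circ g^n]$ converges to the linear interpolation of $C$ across this gap. The limit lies in $\CC$ by Lemma~\ref{lem:walk} and closedness. Repeat this for all gaps of one coordinate, pass to the limit, and then treat the other coordinates in turn.

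\emph{Step 2. Approximation of $D$.} Let $U_i$ be the Markov kernel on $\II$ that fixes the points of $Z_i$ and sends a point of a gap to a uniform point of the same gap. Put $e_i(x,u)=U_i(x,[0,u])$. Since $D=C$ on $Z$,
\[
C^*(\mathbf{u})=\int\prod_ie_i(x_i,u_i)\,dD(\mathbf{x}).
\]
Fix $m\geqslant3$. We define a kernel $K_i$ that differs from $U_i$ only on the finitely many gaps $O$ of length $|O|\geqslant1/m$. Call the two end pieces of $O$ of length $|O|/m$ its \emph{collars}, and the closed interval between them its \emph{core}. Divide both $O$ and its core into $m$ equal parts. With probability $2/m$, the kernel $K_i$ sends a point of the $k$-th part of $O$ to a uniform point of the union of the collars. Otherwise it sends it to a uniform point of the $k$-th part of the core.

This kernel preserves Lebesgue measure, satisfies $K_i\leqslant mU_i$, and moves each point by at most $4/m$ in expectation. With $k_i(x,u)=K_i(x,[0,u])$, the functions
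\[
D_m(\mathbf{u})=\int\prod_ik_i(x_i,u_i)\,dD(\mathbf{x})
\]
are therefore copulas converging to $D$. It remains to show that $D_m\in\CC$.

The two kernels have equal densities on the collars. So $k_i(x,u)=e_i(x,u)$ unless $x$ lies in one of the long gaps $O$ and $u$ lies in its core. In that case
\[
e_i(x,r_i(u))-e_i(x,u)=e_i(x,u)-e_i(x,l_i(u))=\frac{r_i(u)-u}{|O|}\geqslant c,
\]
where $c\in(0,1]$ can be chosen independent of $i$, $x$ and $u$, because there are finitely many cores and they are compact. Hence $c\,|k_i(x,u)-e_i(x,u)|$ is always bounded by each of the two differences on the left. Moreover,
\[
\Bigl|\prod_ik_i-\prod_ie_i\Bigr|\leqslant m^{d-1}\sum_i|k_i-e_i|\prod_{j\neq i}e_j.
\]
Integrating and using that $C^*$ is increasing, we obtain, with $M=dm^{d-1}/c$,
\begin{equation}\label{eq:dominate}
|D_m-C^*|\leqslant M\min\{C^*\circ r-C^*,\ C^*-C^*\circ l\}.
\end{equation}

\emph{Step 3. From $C^*$ to $D_m$.} Put $C_t=(1-t)C^*+tD_m$ and $t'=t+(1-t)/M$ for $t\in[0,1)$. By \eqref{eq:dominate}, and because $D_m$ is increasing,
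\[
|C_{t'}-C_t|\leqslant\min\{C_t\circ r-C_t,\ C_t-C_t\circ l\}.
\]
So by \eqref{eq:improve}, $C_t\in\CC$ implies $C_{t'}\in\CC$. Starting from $t=0$, the iterates of $t\mapsto t'$ tend to $1$. Since $\CC$ is closed, $D_m\in\CC$.
\end{proof}

For bivariate $p$-boxes a single imprecise margin is already decisive.

\begin{corollary}
In Theorem~\ref{thm:pbox} let $d=2$, and suppose that $A_1(x)<B_1(x)$ unless both are $0$ or both are $1$. Then $\DD(A,B)$ is a Sklar model over $\FF_1,\FF_2$ if and only if it contains every distribution with margins in $\FF_1$ and $\FF_2$.
\end{corollary}

\begin{proof}
At a point of $X$, every such distribution equals $0$ if $A_1(x_1)=0$ and equals $A_2(x_2)$ if $A_1(x_1)=1$. So they all agree on $X$.
\end{proof}

\section{A two-sided Sklar's theorem for $p$-boxes}\label{sec:sklar}

The previous section shows that the choice of a copula must be tied to the position of the margins inside their bounds. This position can be described without reference to any particular margins.

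Let $\LL$ be the set of intervals $[a,b]\subseteq\II$, ordered by $[a,b]\leqslant[a',b']$ if $a\leqslant a'$ and $b\leqslant b'$. We regard a $p$-box as the $\LL$-valued function $\bF=[A,B]$, with margins $\bF_i=[A_i,B_i]$. A \emph{mean} is an increasing function $\varphi:\LL\to\II$ with $\varphi(I)\in I$ for all $I$. Let $\mathcal{E}$ be a nonempty set of pairs $(C,\varphi)$, where $C$ is a copula and $\varphi=(\varphi_1,\dots,\varphi_d)$ is a tuple of means. It defines a function $\Gamma:\LL^d\to\LL$ by
\[
\Gamma=\Bigl[\inf_{(C,\varphi)\in\mathcal{E}}C\circ\varphi,\ \sup_{(C,\varphi)\in\mathcal{E}}C\circ\varphi\Bigr].
\]
We call $\Gamma$ an \emph{interval copula} if $[1,1]$ is its neutral element. This means that $\inf_{\mathcal{E}}\varphi_i([a,b])=a$ and $\sup_{\mathcal{E}}\varphi_i([a,b])=b$ for all $i$ and all $[a,b]$. On one-point intervals an interval copula is a coherent imprecise copula, so for precise margins we recover the setting of \cite[Theorem 12]{OmSt2}.

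\begin{theorem}[Sklar's theorem for imprecise margins]\label{thm:sklar}~
\begin{enumerate}[(i)]
\item If $\Gamma$ is an interval copula and $\bF_1,\dots,\bF_d$ are any univariate $p$-boxes, then
\begin{equation}\label{eq:sklar}
\bF(\mathbf{x})=\Gamma(\bF_1(x_1),\dots,\bF_d(x_d))
\end{equation}
is a coherent $p$-box with margins $\bF_1,\dots,\bF_d$.
\item A coherent $p$-box $\bF$ has a representation \eqref{eq:sklar} if and only if
\begin{equation}\label{eq:fiber}
\bF(\mathbf{x})=\bF(\mathbf{y})\quad\text{whenever}\quad\bF_i(x_i)=\bF_i(y_i)\text{ for all }i\in[d].
\end{equation}
The interval copula is unique on the product of the ranges of the margins.
\item Condition \eqref{eq:fiber} holds if each $\bF_i$ takes every interval of positive length at most once, in particular if each $A_i+B_i$ is strictly increasing.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $(C,\varphi)\in\mathcal{E}$ each $\varphi_i\circ\bF_i$ is a univariate distribution. So the bounds of $\bF$ are the infimum and supremum of the distributions
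\begin{equation}\label{eq:member}
C\circ(\varphi_1\circ\bF_1,\dots,\varphi_d\circ\bF_d).
\end{equation}
The claim on margins follows from the neutral element.

(ii) Necessity and uniqueness are immediate. Assume \eqref{eq:fiber}, and let $\mathcal{E}$ consist of all pairs $(C,\varphi)$ for which \eqref{eq:member} lies in $\DD(A,B)$. We construct enough such pairs. The range $R_i$ of $\bF_i$ is a chain in $\LL$ containing $[0,0]$ and $[1,1]$. Let $s_i:R_i\to\RRR$ be any right inverse of $\bF_i$; it is necessarily increasing. Take $H\in\DD(A,B)$ and a copula $C$ of $H$. For $I=[a,b]\in\LL$ put
\begin{align*}
\varphi_i^-(I)&=\max\bigl\{a,\ \sup\{H_i(s_i(I'))\mid I'\in R_i,\ I'\leqslant I\}\bigr\},\\
\varphi_i^+(I)&=\min\bigl\{b,\ \inf\{H_i(s_i(I'))\mid I'\in R_i,\ I'\geqslant I\}\bigr\}.
\end{align*}
The function $H_i\circ s_i$ is increasing and $H_i(s_i(I'))\in I'$. So $\varphi_i^-$ and $\varphi_i^+$ are means, and both extend $H_i\circ s_i$. For $\varphi=\varphi^-$ or $\varphi=\varphi^+$, the value of \eqref{eq:member} at $\mathbf{x}$ is $H(\mathbf{y})$, where $y_i=s_i(\bF_i(x_i))$. It lies in $\bF(\mathbf{y})$, which equals $\bF(\mathbf{x})$ by \eqref{eq:fiber}. Hence $(C,\varphi^\pm)\in\mathcal{E}$. For a given $\mathbf{x}$ the right inverses can be chosen so that $\mathbf{y}=\mathbf{x}$. Since $H$ is arbitrary and $\bF$ is coherent, \eqref{eq:sklar} follows.

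It remains to check the neutral element on all of $\LL$. Fix the right inverses, a coordinate $i$ and $I=[a,b]$. Because right continuity is not required, $\DD(A,B)$ is compact in the topology of pointwise convergence. The sets
\[
\{H\in\DD(A,B)\mid H_i(s_i(I'))\leqslant a\},\qquad I'\in R_i,\ I'\leqslant I,
\]
are closed in this topology and totally ordered by inclusion. They are nonempty, since the minimum of $H_i(s_i(I'))$ over $\DD(A,B)$ is the left endpoint of $I'$. So they have a common member $H$, and for it $\varphi_i^-(I)=a$. Symmetrically, some $H$ gives $\varphi_i^+(I)=b$.

(iii) If $\bF_i(x_i)=\bF_i(y_i)$, then either $x_i=y_i$ or this interval is one point. In both cases $H_i(x_i)=H_i(y_i)$ for every $H\in\DD(A,B)$. If this holds for all $i$, then $H(\mathbf{x})=H(\mathbf{y})$, and \eqref{eq:fiber} follows.
\end{proof}

\begin{example}
Let $(A,B)$ be the infimum and supremum of the distributions of $(Y,-Y)$, where $Y$ has law $N(t,1)$ and $|t|\leqslant1$. The margins are strictly increasing, so Theorem~\ref{thm:sklar} applies. On the other hand $B(0,0)=0$ while $B_1(0)+B_2(0)>1$. So $B$ is not a quasi-copula of its margins, and no imprecise copula represents even the bounds of this $p$-box.
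\end{example}

The construction of Montes et al.\ \cite{MoMiPeVi} has a simple description among interval copulas. Analogous facts are known for interval-valued triangular norms (cf.\ \cite{DeCo}).

\begin{proposition}
An interval copula $\Gamma$ is monotone with respect to inclusion of intervals if and only if there is a coherent imprecise copula $(P,Q)$ with
\[
\Gamma([a_1,b_1],\dots,[a_d,b_d])=[P(\mathbf{a}),Q(\mathbf{b})].
\]
Every coherent imprecise copula defines an interval copula by this formula.
\end{proposition}

\begin{proof}
Let $\Gamma$ be monotone under inclusion and let $[P,Q]$ be its restriction to one-point intervals. Since $[a_i,a_i]\leqslant[a_i,b_i]$, the lower endpoint on the left is at least $P(\mathbf{a})$. Since $[a_i,a_i]\subseteq[a_i,b_i]$, it is at most $P(\mathbf{a})$. The upper endpoint is treated in the same way. Conversely, the formula is monotone under inclusion, and it is obtained by pairing all copulas between $P$ and $Q$ with all tuples of means.
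\end{proof}

\textbf{Remark.} In Theorem~\ref{thm:sklar} the margins are matched as $p$-boxes. If they are to be matched as credal sets, no notion of copula can represent all joint models. Indeed, suppose a rule $\Gamma$ assigns to each pair of credal sets on finite subsets of $\mathbb{R}$ a joint credal set with exactly these margins, and commutes with increasing transformations of the two variables. Let $\FF$ consist of the laws on $\{0,1\}$ with $F(0)\in[\frac13,\frac23]$. Let $\FF'$ consist of the laws on $\{0,\frac12,1\}$ with $F(0),F(\frac12)\in[\frac13,\frac23]$. Rounding down and rounding up both map $\FF'$ onto $\FF$. If $\Gamma(\FF,\FF)$ were the set of laws of $(Y,Y)$ with margin in $\FF$, then every member of $\Gamma(\FF',\FF)$ would satisfy $\lfloor Y_1\rfloor=Y_2=\lceil Y_1\rceil$ almost surely. No first margin would give mass to $\frac12$, although some members of $\FF'$ do. So no such rule represents this model of two equal variables.

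\begin{thebibliography}{99}

\bibitem{AuMa} R. J. Aumann and M. B. Maschler, Repeated Games with Incomplete Information, MIT Press, Cambridge, 1995.

\bibitem{DeCo} G. Deschrijver and C. Cornelis, \textsl{Representability in interval-valued fuzzy set theory}, Internat. J. Uncertain. Fuzziness Knowledge-Based Systems \textbf{15} (2007), 345--361.

\bibitem{DuSe} F. Durante and C. Sempi, Principles of Copula Theory, CRC/Chapman \& Hall, Boca Raton, 2015.

\bibitem{Elda} R. Eldan, \textsl{Thin shell implies spectral gap up to polylog via a stochastic localization scheme}, Geom. Funct. Anal. \textbf{23} (2013), 532--569.

\bibitem{FiHo} T. Fissler and Y. Hoga, \textsl{How to compare copula forecasts?}, preprint, 2024.

\bibitem{Gnei} T. Gneiting, \textsl{Making and evaluating point forecasts}, J. Amer. Statist. Assoc. \textbf{106} (2011), 746--762.

\bibitem{Iska} R. Iskandar, \textsl{Probability bound analysis for dependence uncertainty in risk and decision models}, arXiv:2606.19086.

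\bibitem{Klee} V. L. Klee, \textsl{Convex sets in linear spaces}, Duke Math. J. \textbf{18} (1951), 443--466.

\bibitem{KoPeSt} T. Ko\v{s}ir, E. Perrone, and N. Stopar, \textsl{Dense alternating sign matrices and imprecise copulas}, arXiv:2607.06178.

\bibitem{MoMiPeVi} I. Montes, E. Miranda, R. Pelessoni, and P. Vicig, \textsl{Sklar's theorem in an imprecise setting}, Fuzzy Sets and Systems \textbf{278} (2015), 48--66.

\bibitem{Nels} R. B. Nelsen, An Introduction to Copulas, 2nd edition, Springer, New York, 2006.

\bibitem{OmSt1} M. Omladi\v{c} and N. Stopar, \textsl{Final solution to the problem of relating a true copula to an imprecise copula}, Fuzzy Sets and Systems \textbf{393} (2020), 96--112.

\bibitem{OmSt2} M. Omladi\v{c} and N. Stopar, \textsl{A full scale Sklar's theorem in the imprecise setting}, Fuzzy Sets and Systems \textbf{393} (2020), 113--125. Numbering as in arXiv:1912.05214.

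\bibitem{OmSt3} M. Omladi\v{c} and N. Stopar, \textsl{Multivariate imprecise Sklar type theorems}, Fuzzy Sets and Systems \textbf{428} (2022), 80--101.

\bibitem{PeViMoMi} R. Pelessoni, P. Vicig, I. Montes, and E. Miranda, \textsl{Bivariate $p$-boxes}, Internat. J. Uncertain. Fuzziness Knowledge-Based Systems \textbf{24} (2016), 229--263.

\bibitem{PiGoPu} F. Pifarre-Esquerda, E. Goubault, and S. Putot, \textsl{Propagation of interval belief structures and imprecise copulas for neural network verification}, arXiv:2606.30105.

\bibitem{Schm} B. Schmelzer, \textsl{Joint distributions of random sets and their relation to copulas}, Internat. J. Approx. Reason. \textbf{65} (2015), 59--69.

\bibitem{Skla} A. Sklar, \textsl{Fonctions de r\'{e}partition \`{a} $n$ dimensions et leurs marges}, Publ. Inst. Stat. Univ. Paris \textbf{8} (1959), 229--231.

\bibitem{Stop} N. Stopar, \textsl{Representation of the infimum and supremum of a family of multivariate distribution functions}, Fuzzy Sets and Systems \textbf{458} (2023), 1--25.

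\bibitem{Wall} P. Walley, Statistical Reasoning with Imprecise Probabilities, Chapman and Hall, London, 1991.

\bibitem{Wals} J. B. Walsh, \textsl{A diffusion with a discontinuous local time}, Ast\'{e}risque \textbf{52--53} (1978), 37--45.

\end{thebibliography}

\end{document}
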